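# Monarchies and Diarchies in Cardinal Random Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that allocate $n$ objects to $n$ agents by lottery on the basis of Bernoulli utilities without ties. For every $n$, a measurable rule is ex ante efficient, strategy-proof, non-bossy, and neutral if and only if it is a hierarchy of monarchies and diarchies: agents choose in turn, and the only randomization is a coin toss between two agents who want the same object. Neither ordinality nor continuity is assumed. For three agents, measurability and the first three axioms already imply ordinality.

*JEL* classification: C78, D47, D61, D82.

## 1. Introduction

When objects are allocated by lottery, efficiency depends on how intensely agents prefer one object to another. Hylland and Zeckhauser (1979) therefore ask agents for their Bernoulli utilities. Their pseudomarket is efficient but manipulable, and Zhou (1990) shows that with three or more agents no efficient and strategy-proof rule treats equals equally. This leaves open what the efficient and strategy-proof rules are. Hylland (1980) answers the corresponding question for voting. For deterministic allocation under non-bossiness, it is answered by Svensson (1999) for neutral rules and by Pycia and Ünver (2017) in general.

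Following Bogomolnaia and Moulin (2001), most work on random allocation considers *ordinal* rules, which use only the agents' rankings of the objects. The result closest to ours belongs to this literature. Heo, Manjunath, and Alva (2026) introduce *hierarchies of monarchies and diarchies*. They characterize them among ordinal rules by efficiency at all utilities consistent with the reported rankings, strategy-proofness, non-bossiness, neutrality, and bounded invariance.

Whether ordinality is itself a consequence of such axioms has been studied under continuity assumptions. Ehlers, Majumdar, Mishra, and Sen (2020) derive it from strategy-proofness and a uniform form of continuity. Heo and Manjunath (2025) derive it, for three agents, from efficiency, strategy-proofness, non-bossiness, and a much weaker form of continuity.

We characterize the cardinal rules directly, for any number of agents. A measurable rule is efficient, strategy-proof, non-bossy, and neutral if and only if it is a hierarchy of monarchies and diarchies. This is the counterpart of Svensson's theorem for the model of Hylland and Zeckhauser. Compared with the theorem of Heo, Manjunath, and Alva, it assumes neither ordinality nor bounded invariance.

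Doing without continuity matters because the natural ways to elicit intensities are auctions, and auctions are discontinuous where bids cross. Suppose that agent 3 ranks $a$ over $c$ over $b$, and that agents 1 and 2 have utilities $(1,\mu_i,0)$ for $(a,b,c)$, with $\mu_i\in[1/2,1)$. Let $\mu=\min\{\mu_1,\mu_2\}$, and break ties by name. Give the lower bidder $a$ with probability $\frac1{4\mu}$ and $b$ with probability $\frac12-\frac1{8\mu^2}$. Give the rest of $b$ to the higher bidder and the rest of $a$ to agent 3, and complete each lottery with $c$. On this restricted domain the rule is efficient, strategy-proof, and non-bossy, yet it responds to intensities. It resembles the clinching auction with budgets of Dobzinski, Lavi, and Nisan (2012). The central step of our proof, Lemma 4, shows that auctions of this kind cannot be extended to all intensities.

As an extension, we show that for three agents ordinality does not require neutrality. Thus measurability can replace continuity in the theorem of Heo and Manjunath (2025). We do not determine whether this extension holds for more agents, or whether measurability can be dropped.

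Section 2 contains the model, the axioms, and the hierarchies. We prove the characterization in Section 3 and the extension in Section 4.

## 2. The Model

Let $N$ be a set of $n$ agents and $A$ a finite set of objects. Object $a$ has supply $s_a\in(0,1]$, and $\sum_a s_a=n$. It is **whole** if $s_a=1$. Our theorems concern **unit supply**, where every object is whole and $|A|=n$. The proofs also involve **split supply**, where exactly two objects $p$ and $q$ are not whole, so that $s_p+s_q=1$.

Let $\mathcal U\subset\mathbb R^A$ be the set of Bernoulli utilities without ties. We call $u_i(a)$ agent $i$'s $a$-value. Her utility from a lottery $\pi_i\in\Delta(A)$ is $u_i(\pi_i)=\sum_a u_i(a)\pi_{ia}$. An **allocation** $\pi$ gives each agent a lottery, with $\sum_i\pi_{ia}=s_a$ for each $a$. A **rule** $\varphi$ maps $\mathcal U^N$ to allocations. It is **ordinal** if it depends only on the agents' rankings of the objects.

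### 2.1 Axioms

A rule $\varphi$ is:

- **efficient** if, at each $u$, no allocation is at least as good as $\varphi(u)$ for all agents and better for one;
- **strategy-proof** if $u_i(\varphi_i(u))\ge u_i(\varphi_i(u_i',u_{-i}))$ for all $u$, $i$, and $u_i'$;
- **non-bossy** if $\varphi_i(u_i',u_{-i})=\varphi_i(u)$ implies $\varphi(u_i',u_{-i})=\varphi(u)$;
- **neutral** if $\varphi(\sigma u)=\sigma\varphi(u)$ for each permutation $\sigma$ of the whole objects, where $\sigma$ acts by renaming objects.

We also require Lebesgue **measurability**. Ordinal rules are measurable, as are rules that are continuous on $\mathcal U$ in each agent's utility separately. We use measurability only in Lemma 1.

### 2.2 Hierarchies

A **hierarchy of monarchies and diarchies** (Heo, Manjunath, and Alva, 2026) starts from unit supply and serves the agents in stages, subtracting their lotteries from the supply. There are two kinds of stage.

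- In a **monarchy**, one agent takes her best lottery within the remaining supply.
- A **diarchy** consists of two agents $i,j$ and a number $t\in(0,1)$. It is allowed only when all remaining objects are whole. If the two agents' best remaining objects differ, each gets hers. If both like $a$ best, then $i$ gets $a$ with probability $t$ and $j$ gets it with probability $1-t$. Each otherwise gets her second best remaining object.

The choice of the next stage may depend on which agents have received which lotteries so far. It depends on nothing else, and it does not change when objects are renamed.

After each stage the remaining supply is either unit or split. Indeed, a monarch who faces split supply takes a whole object, takes all of $p$ and $q$, or takes all of one of them and completes her lottery from a whole object.

## 3. Main Result

**Theorem 1.** *Suppose that supply is unit. A measurable rule is efficient, strategy-proof, non-bossy, and neutral if and only if it is a hierarchy of monarchies and diarchies.*

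The following consequences can be read off the definition of a hierarchy.

**Corollary 1.** *With unit supply, every measurable, efficient, strategy-proof, non-bossy, and neutral rule is ordinal. At each profile, each agent's lottery involves at most two objects, and at most two agents have a chance of receiving any given object.*

We prove Theorem 1 through a series of lemmata. The first lets us work on a dense set of utilities where no agent is indifferent between her lottery and another one that she could obtain.

**Lemma 1.** *Let $\varphi$ be measurable, strategy-proof, and non-bossy. There are dense sets $Q_i\subset\mathbb R$ with the following properties, where $\mathcal T_i$ is the set of utilities in $\mathcal U$ with all values in $Q_i$ and $\mathcal T=\prod_i\mathcal T_i$.*

*(i) If $u\in\mathcal T$, $u_i'\in\mathcal T_i$, and $\varphi(u_i',u_{-i})\ne\varphi(u)$, then $u_i(\varphi_i(u))>u_i(\varphi_i(u_i',u_{-i}))$.*

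*(ii) If $\varphi$ agrees with an ordinal rule on $\mathcal T$, then it agrees with it everywhere.*

*Proof.* For $v\in\mathbb R^A$, let $V_i(v,u_{-i})=\sup_{u_i'}v(\varphi_i(u_i',u_{-i}))$. This function is convex in $v$. It is measurable because it equals $v(\varphi_i(v,u_{-i}))$ for $v\in\mathcal U$. Every lottery attaining the supremum is a subgradient, so there is only one such lottery wherever $V_i$ is differentiable in $v$. The profiles where it is not differentiable form a measurable set, since they can be described by limits of difference quotients. Convex functions are differentiable almost everywhere, so this set is null by Fubini's theorem.

Let the sets $Q_i$ be independent sequences of independent standard normal draws. Almost surely they are dense and the countably many profiles in $\mathcal T$ avoid these null sets. Together with non-bossiness, this gives (i).

For (ii), let $\psi$ be the ordinal rule. We enlarge $\mathcal T_i$ to $\mathcal U$ one agent at a time. Suppose that $\varphi(\cdot,u_{-i})=\psi(\cdot,u_{-i})$ on $\mathcal T_i$. Take $u_i\in\mathcal U$, and let $x=\psi_i(u)$ and $y=\varphi_i(u)$. By strategy-proofness and density, $v(x)\ge v(y)$ on the open cone of utilities $v$ with the same ranking as $u_i$. Strategy-proofness also gives $u_i(y)\ge u_i(x)$. Hence $x=y$, and non-bossiness yields $\varphi(u)=\psi(u)$. ∎

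Call an efficient map from such a set $\mathcal T$ to allocations a **strict rule** if it satisfies (i). A strict rule is strategy-proof and non-bossy. *Until Section 3.4, $\varphi$ is a strict rule and all reports lie in $\mathcal T$.* When we change values one at a time, we pass through fresh values where needed to avoid ties.

We use the following terms.

1. Agent $i$ **holds** $a$ if $\pi_{ia}>0$. The set of lotteries supported in $\{a,b\}$ is $[a,b]$.
2. Given the others' reports, $i$ **can get** a lottery if some report gives it to her. We write $f_i(a)$ for the supremum of the probability of $a$ over these lotteries. She **can reach** $a$ if $f_i(a)>0$. None of this depends on her own report.
3. An **$a$-type** ranks $a$ first. An **$ab$-type** ranks $a$ first and $b$ second. An $ab$-type **straddles** if she holds both $a$ and an object outside $\{a,b\}$.
4. Given $a,b$ with $u_i(a)>u_i(b)$, the **ratios** of $i$ are
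$$r_i(c)=\frac{u_i(b)-u_i(c)}{u_i(a)-u_i(b)},\qquad c\notin\{a,b\}.$$
Agent $j$ is **more cautious** than $i$ if $r_j(c)>r_i(c)$ for all such $c$. An agent's ratios tend to zero as her $a$-value grows.
5. Given $a,b$, a small $\varepsilon>0$, and $\mu\in[\varepsilon,1/4]$, we write $\tau^\mu$ for an $ab$-type whose values are within $\varepsilon^2$ of $1$ at $a$, of $\mu$ at $b$, and of $0$ elsewhere. For a given agent, only the $b$-value varies with $\mu$. The ratios are $\mu/(1-\mu)+O(\varepsilon^2)$, so they lie in $(\mu/2,2\mu)$.

Two consequences of strategy-proofness will be used often. First, normalizing the values of an $ab$-type to $1$, $0$, and $-r_i(c)$ shows that
$$\pi_{ia}\ \ge\ f_i(a)-\max_c r_i(c).\tag{1}$$
So an agent who can reach $a$ holds it once her $a$-value is large enough. Second, an agent's lottery is at least as good for her as any limit of lotteries that she can get. If that limit is her unique best lottery among those giving $a$ probability at most $f_i(a)$, she receives it.

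### 3.1 Preliminary lemmata

Part (i) of the next lemma is a form of Maskin monotonicity. Part (iii) collects the implications of efficiency that we use most.

**Lemma 2.** *Let $\pi=\varphi(u)$.*

*(i) The allocation does not change if an agent lowers the values of objects that she does not hold, or changes the value of an object that she cannot reach. Nor does it change if an $ab$-type with $\pi_i\in[a,b]$ switches to an $ab$-type with weakly larger ratios.*

*(ii) If $i$ raises only her $a$-value, then either the allocation does not change or $\pi_{ia}$ increases.*

*(iii) Suppose that $u_i(a)>u_i(b)>u_i(c)$, that $i$ holds $a$ and $c$, and that $j\ne i$ holds $b$. Then $j$ prefers $b$ to $c$ and can reach $a$. If $j$ prefers $a$ to $b$, then $r_j(c)\ge r_i(c)$.*

*Proof.* (i) Suppose that, after a positive affine transformation, $u_i'\le u_i$ with equality on the support of $\pi_i$. If $u_i'$ led to $\pi'\neq\pi$, then $u_i'(\pi_i')\le u_i(\pi_i')<u_i(\pi_i)=u_i'(\pi_i)$, contrary to strategy-proofness. Each listed change, or its reverse, is of this form.

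(ii) Add the two strict incentive inequalities.

(iii) If $j$ preferred $c$ to $b$, exchanging these objects would benefit both agents. Suppose that $j$ prefers $a$ to $b$ and $r_j(c)<r_i(c)$. Choose $\lambda$ with $r_j(c)<\lambda/(1-\lambda)<r_i(c)$. Both agents gain if $j$ gives a little $b$ to $i$ in return for the same amount of $\lambda a+(1-\lambda)c$. Finally, if $j$ could not reach $a$, she could raise her $a$-value until such a trade existed, without changing the allocation. ∎

Next we consider two agents who, like the bidders in the Introduction, divide $b$ between them.

**Lemma 3.** *Suppose that $i$ and $j$ are $ab$-types, both hold $a$, together they hold all of $b$, and $j$ is more cautious than $i$. Then $\pi_{jb}=\min\{s_b,1-\pi_{ja}\}$, and the allocation does not change if $j$ raises her $b$-value while remaining an $ab$-type. If the hypotheses hold before and after $i$ raises her $b$-value, then $\pi_{ja}$ does not decrease.*

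*Proof.* If $j$ straddles, then $i$ holds no $b$ by Lemma 2(iii). So either $j$ holds all of $b$ or $\pi_j\in[a,b]$. This gives the formula, and the invariance follows from Lemma 2(ii) or 2(i), respectively. If $i$'s change affects the allocation, then $\pi_{ib}$ rises and $\pi_{jb}$ falls. By the formula, $\pi_{ja}$ rises. ∎

The next lemma does the work that continuity would otherwise do.

**Lemma 4.** *Let $b$ be whole. Suppose that each agent who holds $b$ is an $ab$-type, ranks $b$ last, or cannot reach $a$.*

*(i) Every $ab$-type who holds $a$ has a lottery in $[a,b]$.*

*(ii) If $i$ can reach $a$ and the hypothesis holds whichever $ab$-type she reports, then each of her $ab$-types gets $f_i(a)\,a+(1-f_i(a))\,b$.*

*Proof.* Part (ii) follows from (i) and (1) by letting $i$'s $a$-value grow. We prove (i).

Suppose that an $ab$-type straddles. By Lemma 2(iii), only $ab$-types hold $b$, so all other agents can move $b$ to last place without effect. Thus there is a profile $u$ at which some $ab$-type straddles and every agent is an $ab$-type or ranks $b$ last. Choose it so that the set $K$ of $ab$-types is as small as possible. Fix the reports outside $K$, and let the members of $K$ vary over $ab$-types. Then:

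$(*)$ If $k\in K$ straddles, then $K$ holds all of $b$, every other member of $K$ holds $b$, and $k$ is not more cautious than any of them.

The first and third claims follow from Lemma 2(iii). The second follows from minimality, since a member who holds no $b$ could move it to last place. A straddler does not hold all of $b$, so $|K|\ge2$.

*Step 1: $K$ has two members.* Keep all values other than $a$-values as in $u$. A member who does not straddle can lower her $a$-value without effect, by Lemma 2(i). So, by $(*)$, the allocation is the same at all profiles where $k$ has $a$-value $v$ and the other members are more cautious than $k$. Call it $x^k(v)$. By (1),
$$f_k(a)=\lim_{v\to\infty}x^k_{ka}(v)=:F_k,$$
whatever the other members' $a$-values. Any fixed type of another member $l$ is more cautious than $k$ when $v$ is large. Applying (1) to $l$ therefore gives $x^k_{la}(v)\to F_l$. In particular, $\sum_{k\in K}F_k\le1$.

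Let $i$ straddle at $u$. Then $F_i>0$. For every other $j\in K$, we have $F_j>0$ by $(*)$ and Lemma 2(iii). So for large $v$, every member holds $a$ at $x^i(v)$, and all but $i$ have lotteries in $[a,b]$. Two lotteries in $[a,b]$ would leave none of $a$ for $i$. Hence $K=\{i,j\}$.

*Step 2: $F_i$ and $F_j$ do not depend on the other values.* For large $v$, we have $x^j_i(v)\in[a,b]$. Given $\rho>0$, choose $i$'s $a$-value so that her ratios are below $\rho$. By Lemma 2(i):

$(**)$ For all large $v$, if $j$ has $a$-value $v$ and her other values are as in $u$, the allocation is $x^j(v)$ for *every* $ab$-type of $i$ whose ratios are at least $\rho$.

Hence $f_j(a)=F_j$ against every $ab$-type of $i$. Symmetrically, $f_i(a)=F_i$ against every $ab$-type of $j$.

*Step 3: the contradiction.* Fix $\eta>0$ with $4\eta<\min\{F_i,F_j\}$, and let $\varepsilon$ be much smaller than $\eta$. Let $(i,j)$ report, in turn,
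$$(\tau^{\varepsilon},\tau^{2\varepsilon}),\qquad(\tau^{\varepsilon},\tau^{2\eta}),\qquad(\tau^{\eta},\tau^{2\eta}).$$
At each of these profiles both agents hold $a$, by (1), and $\pi_j\in[a,b]$, by $(*)$. Together they hold all of $b$: by $(*)$ if $i$ straddles, and by feasibility otherwise. At the first profile, $\pi_{ja}\ge F_j-4\varepsilon$. By Lemma 3, the same is true at the last. So against $\tau^\eta$, agent $j$ can get a lottery in $[a,b]$ that gives $a$ probability at least $F_j-4\varepsilon$.

Apply $(**)$ with $\rho=\eta/2$, and fix a large $v$ independently of $\varepsilon$. With $a$-value $v$, agent $j$ finds $x^j_j(v)$ at least as good as the lottery just obtained. Letting $\varepsilon\to0$ gives $x^j_j(v)=F_ja+(1-F_j)b$. Since $x_i^j(v)\in[a,b]$ as well, $x^j_{ia}(v)\ge1-F_j\ge F_i$.

Thus each of the two agents has the best lottery that Step 2 allows any of her $ab$-types. Switching first $i$ and then $j$ to their reports in $u$ changes nothing. So $i$ does not straddle at $u$, a contradiction. ∎

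We now give conditions under which an agent who can get one lottery can get another.

**Lemma 5.** *Fix the reports of the agents other than $i$.*

*(i) Suppose that $b$ is whole, all other agents prefer $a$ to $b$, and $i$ can get a lottery in $[a,b]$. Then she can get $b$ for sure. This remains true if the others lower their $b$-values.*

*(ii) Suppose that $t=f_i(a)>0$, that $i$ can get $ta+(1-t)b$, and that $c\notin\{a,b\}$ has $s_c\ge1-t$. Suppose also that whenever $i$ reports an $ac$-type, each other agent prefers $b$ to $c$ or cannot reach $a$. Then every $ac$-type of $i$ gets $ta+(1-t)c$.*

*Proof.* (i) Take $ba$-types whose values tend to $1$ at $a$ and $b$ and to $0$ elsewhere. Such a type holds no $a$: otherwise someone else holds $b$, and an exchange benefits both. Her utility tends to $1$, so her probability of $b$ tends to $1$. Hence every $b$-type gets $b$ for sure. The last claim follows from Lemma 2(i).

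(ii) Take $ac$-types whose values tend to $1$ at $a$, to $0$ at $c$ and $b$, and to $-1$ elsewhere. Their utility is at least $t-o(1)$. So $\pi_{ia}\to t$ and $\pi_{ib}+\pi_{ic}\to1-t$. If $i$ holds both $a$ and $b$, then nobody else holds $c$ by Lemma 2(iii), and $\pi_{ic}=s_c\ge1-t$. Therefore $\pi_i\to ta+(1-t)c$, and every $ac$-type receives this lottery. ∎

Our last tool moves a profile to one where Lemma 4 applies.

**Lemma 6.** *Take a profile, distinct objects $a,b$, and $O\subseteq N$. By raising $a$-values and $b$-values of members of $O$, we can arrive at a profile where*

- *every member of $O$ is an $a$-type, and those who can reach $a$ are $ab$-types;*
- *either the allocation is unchanged or some member of $O$ holds $a$.*

*The $a$-values can be taken above any bound. The raised $b$-values can be prescribed, provided that each makes $b$ the agent's best object other than $a$.*

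*Proof.* Apply the following operations for as long as possible, each at most once per agent. If a member of $O$ cannot reach $a$, raise her $a$-value above the bound and above her other values. This does not affect the allocation. If she can reach $a$, give her the prescribed $b$-value and an $a$-value above the bound that makes her an $ab$-type who holds $a$. If the second operation is ever used, the last agent to whom it is applied holds $a$ at the end. ∎

### 3.2 Split supply

In this subsection, supply is split and $n\ge2$, so there is a whole object. We show that some agent is a monarch. Neutrality is not needed. For two agents, the result is in the spirit of the dictatorship theorem of Schummer (1997).

**Lemma 7.** *There is an agent $h$ such that, whatever the others report and for every $e\ne p$, each $pe$-type of $h$ gets $s_p\,p+s_q\,e$.*

*Proof.* Let $w$ list all agents' values for the objects other than $p$, and let $e$ be whole. Obtain $w^+$ from $w$ by raising the $e$-values until $e$ is everyone's best object other than $p$.

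Suppose first that all agents are $pe$-types with the values $w^+$. By Lemma 4, the holders of $p$ have lotteries in $[p,e]$. Since $s_p+1<2$, there is a single holder $h$. By Lemma 4(ii), nobody else can reach $p$, and the allocation is the same for all $p$-values that keep the agents $pe$-types. By Lemma 5(i), $h$ can get $e$ for sure at these profiles, even after the others lower their $e$-values.

Now let the others have the values $w$ and arbitrary $p$-values, and let $h$ report any $pe$-type. Apply Lemma 6 to $(p,e)$ and $O=N\setminus\{h\}$, with large $p$-values and with the $e$-values prescribed by $w^+$. At the resulting profile, Lemma 4 shows that $p$ has a single holder, whose lottery is $s_pp+s_qe$. If this were not $h$, then $h$ would hold no $p$ and would therefore get $e$ for sure, which is infeasible. So the holder is $h$, and the allocation is unchanged. Thus $h$ gets $s_pp+s_qe$ at the original profile.

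By (1), at most one agent has $f_i(p)=s_p$ at $w$ for all large $p$-values. So $h$ is determined by $w$, independently of $e$ and $w^+$. Denote her by $h(w)$.

We claim that $h(w)$ is constant. Two lists that differ only in the values of a whole object $e$ have a common $w^+$. So $h(w)$ does not depend on the values of whole objects. Next, take $w$ in which a whole object $e$ is everyone's best, and let the $p$-values be large. By Lemma 5(ii), $h(w)$ can get all of $p$ and $q$. By Lemma 2(i), this remains true when $q$-values are lowered, so lowering them does not change $h(w)$. Any two lists can be brought to a common list by changes of these two kinds, which proves the claim.

It remains to treat $pq$-types. Fix a whole $e$. Suppose that for some reports of the others, $h$ cannot get $s_pp+s_qq$. Choose such reports with as many $pe$-types as possible. Against a $pq$-type of $h$, another agent who is not a $pe$-type cannot reach $p$. Otherwise she could become a $pe$-type who holds $p$, contradicting maximality. Lemma 5(ii) then shows that $h$ can get $s_pp+s_qq$ after all. ∎

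The agent $h$ also has priority for the whole objects.

**Lemma 8.** *The agent $h$ always gets her best lottery within the supply.*

*Proof.* By Lemma 7, $f_h(e)\ge s_q$ for every whole $e$, whatever the others report. We show that she can always get $e$ for sure. This suffices: the same argument applies to the agent given by Lemma 7 with $p$ and $q$ interchanged, so that agent must also be $h$.

Suppose that for some reports of the others, $h$ cannot get $e$ for sure, so that $f_h(e)<1$. If $n\ge3$, fix another whole object $b$.

*Step 1: a rival for $e$.* We find $g\ne h$, $\gamma\in(0,s_q]$, and values outside $e$ for the remaining agents, with the following property. If the remaining agents' $e$-values are large, then $f_g(e)\ge\gamma$ against every $ep$-type of $h$ that has ratios below $s_q$ and, when $n\ge3$, ranks $b$ last.

If $n=2$, the other agent secures $e$ with probability at least $1-f_h(e)$ by keeping her report, and we are done. Let $n\ge3$. By Lemma 6, there are $e$-types for the others against which $h$ cannot get $e$ for sure. Choose them with as many $eb$-types as possible. For any $e$-values that keep the others $e$-types, and any $e$-type of $h$, those others who are not $eb$-types cannot reach $e$. Otherwise one of them could become an $eb$-type who holds $e$, contradicting maximality.

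So Lemma 4 applies when $h$ is an $eb$-type. The allocation then depends neither on these $e$-values nor on which $eb$-type $h$ reports. Agent $h$ gets $e$ with probability $t=f_h(e)\in(0,1)$, and she shares $e$ and $b$ with one other $eb$-type $g$. By Lemma 5(i), $g$ can get $b$ for sure, even after $h$ moves $b$ to last place.

Now let $h$ report an $ep$-type as above. She holds $e$, with probability at most $t$. By Lemma 4, the other holders of $e$ have lotteries in $[e,b]$. There is exactly one of them, since two would exhaust $e$, and she holds $b$. She must be $g$, since otherwise $g$ would get $b$ for sure. Hence $\gamma=\min\{1-t,s_q\}$ will do.

*Step 2: the rivals need too much of $p$.* Fix $\eta>0$ with $12\eta<\gamma$, and let $\varepsilon$ be much smaller than $\eta$. Use the types $\tau^\mu$ for the pair $(e,p)$, with $b$ last if $n\ge3$, for $\mu\in\{\varepsilon,2\varepsilon,3\varepsilon,\eta,2\eta,3\eta\}$. Make the remaining agents' $e$-values so large that their ratios are below those of all these types. Let $\pi(\mu,\nu)$ be the allocation when $h$ reports $\tau^\mu$ and $g$ reports $\tau^\nu$.

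By (1), each of $h$ and $g$ gets $e$ with probability at least $\gamma/2$. Their lotteries cannot both lie in $[e,p]$, so one of them straddles. By Lemma 2(iii), they hold all of $p$. Thus Lemma 3 applies whenever $\mu\ne\nu$. Write $E(\mu,\nu)=\pi_{ge}(\mu,\nu)$. Then
$$
\begin{aligned}
E(2\eta,3\eta)&\ge E(2\varepsilon,3\eta)=E(2\varepsilon,3\varepsilon)&&\text{by Lemma 3}\\
&\ge E(2\varepsilon,\varepsilon)-6\varepsilon&&\text{by (1)}\\
&=E(2\eta,\varepsilon)-6\varepsilon&&\text{by Lemma 3}\\
&\ge E(2\eta,\eta)-8\varepsilon&&\text{by (1).}
\end{aligned}
$$
Let $x=\pi(2\eta,\eta)$, $y=\pi(2\eta,3\eta)$, and $\beta(z)=\min\{s_p,1-z\}$. By Lemma 3, $x_{hp}=\beta(x_{he})$ and $y_{gp}=\beta(y_{ge})$. Since type $\tau^\eta$ of $g$ does not prefer $y_g$ to $x_g$,
$$x_{ge}+\eta x_{gp}\ \ge\ y_{ge}+\eta\beta(y_{ge})-2\varepsilon^2 .$$
The function $z+\eta\beta(z)$ is increasing with slope at most $1$, and $y_{ge}\ge x_{ge}-8\varepsilon$. Hence $x_{gp}\ge\beta(x_{ge})-10\varepsilon/\eta$, and so
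$$s_p\ \ge\ \beta(x_{he})+\beta(x_{ge})-10\varepsilon/\eta .$$
Each $\beta$-term is at least $\min\{s_p,\gamma/2\}$. If neither equals $s_p$, their sum is $2-x_{he}-x_{ge}\ge1$. In every case the sum exceeds $s_p$ by an amount independent of $\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

### 3.3 Unit supply

In this subsection, supply is unit and $\varphi$ is strict and neutral. We show by induction on $n$ that $\varphi$ **has a first stage**. That is, there is a monarchy or a diarchy whose members receive, at every profile, the lotteries described in Section 2.2.

For distinct $i,j$, let them report $ab$-types, and let the other agents have distinct best objects outside $\{a,b\}$. By efficiency, the others get their best objects and $i,j$ divide $a$ and $b$. Let $\alpha(i,j)$ be the probability that $i$ gets $a$. By strategy-proofness, non-bossiness, and neutrality, it depends only on $i$ and $j$. Clearly $\alpha(i,j)+\alpha(j,i)=1$. This settles $n=2$, and $n=1$ is trivial. From now on, $n\ge3$ and the claim holds for fewer agents.

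If $j$ ranks $o$ first and everyone else ranks it last, then $j$ gets $o$ for sure. By non-bossiness and Lemma 2, the others' lotteries depend only on their values outside $o$. They define a strict and neutral rule $\varphi^{j,o}$ for $N\setminus\{j\}$ and $A\setminus\{o\}$, with the same numbers $\alpha$. By Lemma 2 again, *whenever $\varphi$ gives $o$ to $j$ for sure, the other lotteries are given by $\varphi^{j,o}$.*

Say that a set $G\subseteq S$ of one or two agents **rules** $S$ if $\alpha(i,k)=1$ for all $i\in G$ and $k\in S\setminus G$, and $0<\alpha(i,j)<1$ in case $G=\{i,j\}$. At most one set rules $S$. If a rule for $S$ has a first stage, then the members of that stage rule $S$. This suggests the candidates for the first stage of $\varphi$.

**Lemma 9.** *Some set $G$ rules $N$.*

*Proof.* Let $n\ge4$. By the induction hypothesis, every triple of agents has a ruling set. So the complete relation "$\alpha(i,j)>0$" is transitive, and its indifference classes have at most two members. Its top class rules $N$.

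Let $n=3$ and $A=\{a,b,c\}$. The allocation is the same at all profiles $u$ of $ab$-types. Indeed, Lemma 4(ii) covers an agent who can reach $a$, and an agent who cannot reach it only ever gets lotteries in $[b,c]$. By Lemma 4 there are two cases.

Suppose that $i$ gets $a$ for sure, so that $j$ and $k$ cannot reach it. Let $\sigma$ interchange $b$ and $c$. By neutrality, $i$ can get $a$ for sure when $j$ and $k$ are $ac$-types. So $j$ cannot reach $a$ against $(u_i,\sigma u_k)$. At $(u_i,u_j,\sigma u_k)$, agent $k$ gets $c$ for sure, by Lemma 5(i) for the pair $(b,c)$. Hence $i$ gets $a$, and $\alpha(i,j)=1$. Symmetrically, $\alpha(i,k)=1$.

Suppose instead that $i$ and $j$ share $a$ and $b$, so that $0<\alpha(i,j)<1$. Let $\sigma$ interchange $a$ and $b$. They also share these objects at $\sigma u$, and still do after $k$ lowers her $b$-value to become an $ab$-type. Against these reports of $i$ and $k$, agent $j$ can therefore get a lottery in $[a,b]$. If $j$ reports any $ab$-type, then $i$ gets $b$ for sure by Lemma 5(i), and $j$ gets $\alpha(j,k)\,a+(1-\alpha(j,k))\,c$. A sufficiently cautious $j$ would misreport unless $\alpha(j,k)=1$. Symmetrically, $\alpha(i,k)=1$. ∎

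Call the members of $G$ **rulers** and the other agents **outsiders**. By the induction hypothesis, the first stage of $\varphi^{j,o}$ consists of $G\setminus\{j\}$ whenever this set is nonempty. This limits who can share an object.

**Lemma 10.** *Suppose that all agents are $a$-types, and that two $ab$-types $i$ and $j$ hold $a$ and have lotteries in $[a,b]$. If $j$ is an outsider, then $G=\{i\}$.*

*Proof.* Suppose that $G\neq\{i\}$. By Lemma 2(i), we may take $i$'s values outside $\{a,b\}$ to be as low as we like. By Lemma 5(i), either of the two agents gets $b$ for sure if she alone switches to a $ba$-type.

If $i$ switches, the rulers other than $i$ take all of $a$ under $\varphi^{i,b}$. So $j$ can lower her $a$-value, becoming a $ba$-type $u_j'$, without effect. Hence $i$ can get $b$ for sure against $u_j'$.

But if $i$ reports her $ab$-type against $u_j'$, then $j$ gets $b$. Under $\varphi^{j,b}$, agent $i$ gets $a$ with probability $0$ if she is an outsider, and with probability $\alpha(i,k)<1$ if $G=\{i,k\}$. With her other values low enough, she prefers $b$ for sure, a contradiction. ∎

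We first treat a single ruler.

**Lemma 11.** *If $G=\{1\}$, then agent 1 always gets her best object.*

*Proof.* Fix $a$. Let $W$ be the set of lists $w$ of the outsiders' values outside $a$ with this property: for some $a$-values that make the outsiders $a$-types, agent 1 cannot get $a$ for sure. If she ever fails to get $a$ when she ranks it first, then $W\ne\emptyset$ by Lemma 6. Suppose so.

We claim that if $w\in W$ and $w'$ is obtained by lowering the values of one object $e$, then $w'\in W$. Let agent 1 report an $ae$-type, and apply Lemma 6 to $(a,e)$ and the outsiders. Some outsider $j$ still holds $a$. By Lemmata 4 and 10, there are two possibilities. Either $j$ shares $a$ and $e$ with agent 1, or $j$ gets $a$ for sure and $\varphi^{j,a}$ gives $e$ to agent 1. In both cases the other outsiders hold no $e$, so they can lower their $e$-values to those in $w'$ without effect. Since $j$ can reach $a$, she holds it when she reports $w_j'$ with a large $a$-value. This proves the claim.

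So $W$ contains every list whose values are all low enough. Choose such a list $w$ in which all outsiders have the same best object $b$ and the same worst object $z$. Let agent 1 be an $ab$-type who ranks $z$ last. By Lemma 4, the allocation is the same for all $a$-values that make the outsiders $a$-types, and only the holders of $a$ can reach it. By Lemma 10, at most one outsider holds $a$. So some outsider $m$ cannot reach $a$ for any of these $a$-values.

Replace $w_m$ by low values under which $z$ is best. The new list is in $W$, so there are $a$-values at which agent 1 does not get $a$ for sure. Agent $m$ still cannot reach $a$, so she can move it below $z$ without effect. Now $m$ ranks $z$ first and everyone else ranks it last. Thus $m$ gets $z$, and $\varphi^{m,z}$ gives $a$ to agent 1, a contradiction. ∎

With two rulers, we begin by showing that they keep a contested object between them.

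**Lemma 12.** *If $G=\{1,2\}$ and both rulers are $a$-types, then no outsider holds $a$.*

*Proof.* Suppose otherwise, and let $b$ be agent 1's second best object. By Lemma 6, there is a profile of $a$-types at which an outsider holds $a$ and at least one ruler is an $ab$-type. Choose such a profile $u$ with as many $ab$-types among the outsiders as possible, and fix the outsiders' reports.

Let the rulers report any $a$-types, at least one of which is an $ab$-type. By maximality, the outsiders who are not $ab$-types cannot reach $a$. So Lemma 4 applies if the other ruler is an $ab$-type, cannot reach $a$, or holds no $b$. We draw two conclusions.

*(a) If one ruler is an $ab$-type and the other is an $ac$-type, $c\ne b$, who cannot reach $a$, then the first gets $a$ for sure.* Say that the first is agent 1. By Lemmata 4 and 10, a single agent holds $a$. If she is an outsider $j$, then $\varphi^{j,a}$ gives $c$ to agent 2 for sure. But then $\varphi^{2,c}$ gives $a$ to agent 1, a contradiction.

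*(b) If both rulers are $ab$-types, their lotteries lie in $[a,b]$.* Suppose that an outsider holds $a$. By Lemmata 4 and 10, she gets it for sure, and neither ruler can reach it. Choose $ac$-types $u_1',u_2'$ with $c\ne b$. By (a), agent 1 can get $a$ for sure against $u_2'$, and agent 2 can do so against $u_1'$. Then both get $a$ for sure at $(u_1',u_2')$, which is infeasible. So the rulers hold all of $a$. If both hold it, Lemma 4 gives the claim. If one of them, $i$, gets it for sure, then $\varphi^{i,a}$ gives $b$ to the other.

Return to $u$. By (b), we may suppose that $u_1$ is an $ab$-type and $u_2$ is an $ac$-type with $c\ne b$. By (a), agent 2 can reach $a$. By Lemmata 4(ii) and 5(ii), she gets $f_2(a)\,a+(1-f_2(a))\,c$. Thus she holds $a$ and does not hold $b$, so Lemma 4 applies at $u$.

Let $g$ be an outsider who holds $a$. Her lottery is in $[a,b]$, and she holds $b$ because agent 2 holds some $a$. Now $u_2$ arises from an $ab$-type by lowering the $b$-value. So by (b) and Lemma 5(i), agent 1 can get $b$ for sure. Since she does not receive that lottery, she holds $a$, and her lottery is in $[a,b]$. Then agents 1 and $g$ exhaust $a$, although agent 2 holds it. ∎

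The next lemma completes the induction.

**Lemma 13.** *If $G=\{1,2\}$, then the rulers form a diarchy with $t=\alpha(1,2)$.*

*Proof.* Let both rulers be $a$-types, and let $\omega$ be any reports of the outsiders. By Lemma 12, the outsiders cannot reach $a$. If both rulers are $ab$-types, then, as in (b) above, their lotteries lie in $[a,b]$. So agent 1's probability of $a$ is the same for all such types. Call it $t(\omega,b)$. By (1), $f_1(a)=t(\omega,b)$ and $f_2(a)=1-t(\omega,b)$ at these profiles.

Let agent 1 be an $ab$-type and agent 2 an $ac$-type. Agent 1 gets $a$ with probability $t(\omega,c)$, and agent 2 gets it with probability $1-t(\omega,b)$. This follows from Lemma 5(ii) when the number in question is positive, and is immediate when it is zero. Hence $t(\omega,b)=t(\omega,c)=:t(\omega)$.

The outsiders hold neither $a$ nor $e$ when both rulers are $ae$-types. So $t(\omega)$ does not change when an outsider lowers any one value. Any two profiles $\omega$ can be lowered to a common one. Therefore $t(\omega)$ is constant, and it equals $\alpha(1,2)\in(0,1)$. By Lemma 5(ii), the rulers get the diarchy lotteries whenever they have the same best object.

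Finally, let agent 1 be an $ab$-type and agent 2 a $ba$-type. Apply Lemma 6 to $(a,b)$ and the outsiders. Everyone but agent 2 now prefers $a$ to $b$, and she can get a lottery in $[a,b]$ by reporting an $ab$-type. By Lemma 5(i) she gets $b$ for sure, and $\varphi^{2,b}$ gives $a$ to agent 1. No outsider holds $a$, so the allocation is the original one. By strategy-proofness and non-bossiness, it is the same for every $a$-type of agent 1 and every $b$-type of agent 2. ∎

### 3.4 Proof of Theorem 1

*Sufficiency.* A hierarchy is ordinal, hence measurable, and it is neutral by construction.

An agent's report does not affect the stages before her own. A monarch gets her best lottery within the remaining supply. A diarch gets her best lottery over the remaining objects, subject to a fixed bound on the probability of her partner's best object. So the rule is strategy-proof.

A diarch's lottery reveals whether she and her partner have the same best object. So a change of report that preserves an agent's lottery preserves all lotteries of her stage, and hence of all later stages. The rule is therefore non-bossy.

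For efficiency, take an allocation that everyone finds at least as good as the chosen one. A first-stage monarch, or first-stage diarchs with different best objects, must get the same lotteries as before. Diarchs with the same best object must get it with probabilities at least $t$ and $1-t$. They then get exactly these probabilities, and so the same lotteries as before. Repeating the argument stage by stage shows that the two allocations coincide.

*Necessity.* Let $\varphi$ be measurable and satisfy the four axioms. By Lemma 1(i), its restriction to $\mathcal T$ is a strict and neutral rule. By Sections 3.2 and 3.3, every strict and neutral rule with unit or split supply has a first stage. With split supply, this stage is a monarchy.

Take such a rule, and fix reports for its first-stage agents. The other agents' lotteries define a *residual rule* for the remaining supply. By Lemma 2(i), their values for exhausted objects are irrelevant.

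The residual rule depends on the first-stage reports only through the first-stage lotteries. To see this, pass between two lists of reports that yield the same lotteries, one agent at a time. The lotteries are preserved along the way, so non-bossiness applies. There is one exception: when $t=1/2$, two diarchs both get $\frac12a+\frac12b$ if both are $ab$-types, and also if both are $ba$-types. These two cases give the same residual rule, by neutrality with respect to interchanging $a$ and $b$.

The residual rule is strict. It is also neutral, because permuting the objects that remain whole preserves the first-stage lotteries. So it has a first stage of its own. Continuing in this way, we obtain a sequence of monarchies and diarchies, each determined by the lotteries assigned earlier.

Renaming the objects in those earlier lotteries renames the objects in the residual rule, since $\varphi$ is neutral. The first stage of a residual rule is identified by how it divides the best object when all remaining agents have the same ranking. So the next stage does not change under renaming. Hence $\varphi$ agrees with a hierarchy on $\mathcal T$. By Lemma 1(ii), it does so everywhere. ∎

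## 4. Beyond Neutrality

Neutrality cannot be dropped from Theorem 1. For $n\ge3$, top trading cycles from fixed endowments satisfies the other axioms and is not a hierarchy. For three agents, however, the lemmata of Section 3.1 yield ordinality without neutrality.

**Theorem 2.** *Suppose that supply is unit and $n=3$. Every measurable, efficient, strategy-proof, and non-bossy rule is ordinal.*

*Proof.* By Lemma 1, it suffices to prove this for a strict rule. Suppose that two types $u_i,u_i'$, both ranking $a$ over $b$ over $c$, lead to different allocations $x$ and $y$ against the same reports of the others. By strictness, neither of $x_i,y_i$ stochastically dominates the other. So we may suppose that $x_{ia}>y_{ia}$ and $x_{ic}>y_{ic}$. Then $i$ straddles at $x$ and holds $b$ at $y$.

By Lemma 4, some agent $j$ who holds $b$ at $x$ is not an $ab$-type. By Lemma 2(iii), she can reach $a$ and prefers $b$ to $c$. So she ranks $b$ first. At $y$, agent $i$ holds $b$, so by efficiency every other holder of $a$ prefers $a$ to $b$. Since $y_{ia}<1$, the third agent $k$ must be such a holder. Thus $k$ is an $ab$-type or ranks $b$ last.

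Let $j$ report an $ab$-type with which she holds $a$ against $u_i$. By Lemma 4, her lottery is in $[a,b]$. Switching $i$ to $u_i'$ now changes nothing. This follows from Lemma 4(ii) if $i$ can reach $a$, and otherwise from the fact that all her lotteries lie in $[b,c]$. So $j$ can get a lottery in $[a,b]$ against $u_i'$. By Lemma 5(i), she can get $b$ for sure, and therefore she gets it at $y$. This contradicts $y_{ib}>0$. ∎
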